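# A local direct method for non-degenerate dynamic networks with unknown noise correlation and algebraic loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local direct method of Ramaswamy and Van den Hof estimates one module of a partially measured dynamic network. It needs to know which disturbances are correlated, and it needs a delay in every loop through the output of the module. We remove both requirements for stable networks with stable modules, a stable unmeasured part, and full-rank noise and excitation, under the parallel path and loop condition. We assume instead that the delay-free loop gain at the output node is below one and that the network is non-degenerate. Non-degeneracy holds, whatever the modules and cross-spectra, after almost any independent first-order noise terms are added at the measured nodes. Within this class, and for given measured signals and predictor inputs, one rank condition is necessary and sufficient for consistent estimation. Generically it is a path condition. The estimator is explicit and needs no parametric model set. If the loop gain is below one at all measured nodes and the model set contains the system, a direct prediction error method with a data-selected predictor model is also consistent.

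## I. Introduction

A dynamic network describes a collection of signals by the transfer functions, or modules, that connect them. Data can be used to find its topology, to estimate all modules, or to estimate one module from a subset of the signals. This paper concerns the last problem.

The direct prediction error method was carried over to networks in [2], and unmeasured nodes were admitted in [3]. Both papers take the disturbances to be uncorrelated. Ramaswamy and Van den Hof [1] allowed correlated disturbances by predicting several nodes jointly. Their main theorems give sufficient conditions for the target module to appear unchanged in the predictor model and to be estimated consistently. The excitation requirements were later put in graph terms and relaxed [4]–[6].

These results rest on a known disturbance correlation structure and on delays in the loops through the predicted nodes. Obtaining the correlation structure from data is named as future work in [1]. The two issues interact, because without delays a correlation between two innovations may come either from the noise or from a module.

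We treat both issues together, under the stability and rank assumptions of Section II and the parallel path and loop condition. The delay requirement is weakened to a delay-free loop gain below one, and this constant is sharp. Knowledge of the correlation structure is replaced by a non-degeneracy property, which we prove to be generic (Theorem 1). For the resulting class of networks, Theorem 2 gives a necessary and sufficient condition for consistent estimation from given signals. Theorem 3 gives a parametric direct method. If the modules are strictly proper, or the network has no loops, or some excitation signal enters only at the output node, then our condition follows from the hypotheses of [1] as stated in Section III.

Several ideas are borrowed. Our noise components correspond to the c-components of Tian and Pearl [13], and non-degeneracy is a form of faithfulness [14]. Resolving an unknown mixing matrix through sparsity and a spanning condition is an idea from independent component analysis [15]. We use Bristol's relative gains [16], and loop gains below one are used to single out a cyclic static model in [17]. Reconstructed innovations serve as excitation in [6], [7], [10].

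Sections II–IV give the setup, earlier results and definitions. Sections V and VI present the main results, and Section VII treats signal selection. A discussion and conclusions follow. All proofs are in the appendices.

## II. Network and identification setup

Consider the stationary network
$$w=G(q)w+R(q)r+v, \tag{1}$$
where $G$ has zero diagonal. The target module is $G_{ji}$. The excitation $r$, which may be absent, is measured. So are the nodes in a set $\mathcal M\ni i,j$. The other nodes form $\mathcal Z$.

We write $Y^\infty=\lim_{z\to\infty}Y(z)$ and $Y^*(z)=Y(1/z)^\top$. The $k$th unit vector is $\mathbf 1_k$, and $E_K$ is the coordinate projector for an index set $K$. Filters are normed by the $\ell_1$ norm of their impulse response.

**Assumption 1** (in force throughout).

a) $G$, $R$, $(I-G)^{-1}$ and $(I-G_{\mathcal{ZZ}})^{-1}$ are proper, rational and stable. All principal minors of $I-G^\infty$ are nonzero.

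b) $v=He$ and $r=H_re_r$, with $H,H_r$ proper, rational, stable and possibly non-square. The sequences $e,e_r$ are i.i.d. and mutually independent, with zero mean, identity covariance and finite fourth moments. The spectra $\Phi_v,\Phi_r$ are positive definite on the unit circle.

Put $F=[\,I\ \ G_{\mathcal{MZ}}(I-G_{\mathcal{ZZ}})^{-1}]$ and $s=(w_{\mathcal M},r)$. Eliminating $w_{\mathcal Z}$ gives the immersed network
$$As=\breve v,\qquad A=[A_w\ \ A_r]=[\,I-FG_{\cdot\mathcal M}\ \ \ {-FR}\,],\qquad \breve v=Fv. \tag{2}$$
The matrix $T=A_w^{-1}=[(I-G)^{-1}]_{\mathcal{MM}}$ is stable. By Assumption 1a, the diagonal entries of $A_w^\infty$ and $T^\infty$ are nonzero.

A path is *unmeasured* if none of its interior nodes is measured. A single link counts as such a path. Two measured nodes are *confounded* if some entry of $e$ has unmeasured paths to both.

**Condition 1** (parallel path and loop condition [3]). There is no unmeasured path from $w_i$ to $w_j$ other than the link $G_{ji}$, and every loop through $w_j$ contains another measured node.

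The predictor inputs for $w_j$ form a set $\mathcal P$ of entries of $s$, with $i\in\mathcal P$ and $j\notin\mathcal P$. It must contain every entry that has an unmeasured path to $w_j$, except $r$-signals whose only such path is a link with known dynamics. The smallest such set is called *minimal*. Under Condition 1, row $j$ of (2) reads
$$a(q)s=g(q)s_{\mathcal P}+\breve v_j,\qquad g_i=G_{ji}, \tag{3}$$
where $as$ is $w_j$ minus the known contribution of the $r$-signals outside $\mathcal P$.

The user is given $\mathcal P$, $a$ and $N$ samples of $s$.

## III. Available results and problem specification

In [1] one selects outputs $\mathcal Y\ni j$ and inputs $\mathcal D\supseteq\mathcal Y\setminus\{j\}$, with $\mathcal M=\mathcal Y\cup\mathcal D$. Theorems 1 and 2 and Proposition 2 of [1] give consistency under hypotheses that include the following.

- **(H1)** Condition 1 holds, and $\mathcal D\setminus\mathcal Y$ is split into sets $\mathcal A$ and $\mathcal B$ with $i\notin\mathcal B$. No node of $\mathcal A$ is confounded with a node of $\mathcal Y\cup\mathcal B$. No unmeasured path leads from $w_i$ or $w_j$ to $\mathcal B$.
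- **(H2)** All paths and loops from $\mathcal Y\cup\mathcal B$ to $\mathcal Y$ have a delay.
- **(H3)** The vector formed by $w_{\mathcal D}$ and the innovation $\zeta$ of the predictor model has a nonsingular spectrum.

The derivations in [1] are written for $r=0$. When $r$ is present, we read (H3) as also covering the $r$-signals that are in the minimal $\mathcal P$ or occur in the rows $\mathcal B$ of (2). These reach the outputs through unknown dynamics. As noted in [1], (H3) requires $\dim r\ge|\mathcal Y\cap\mathcal D|$.

The closest further results are these.

- In [4]–[6] less excitation is needed, while the correlation structure is given and delays are required.
- Shi et al. [7] give graph conditions for single module identifiability with partial measurement. When noise serves as excitation, its structure is given and algebraic loops are excluded.
- Jahandari and Materassi [8] characterize valid single-output setups for a given graph. The subnetwork method of [9] uses strictly proper modules and a diagonal noise model.
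- Fonken et al. [10] estimate the disturbance topology, with all nodes measured, strictly proper modules and suitably placed excitation.
- Algebraic loops are handled in [11] by letting the response to $r$ determine the feedthrough terms. Indirect methods [12] need no noise structure, but draw all their excitation from $r$.

We ask when $G_{ji}$ can be estimated with the noise as a source of excitation, if its correlation structure is unknown and loops may have no delay.

**Example 1.** Take measured nodes $0,1,\dots,n,1',\dots,n'$ and no $r$. The links are $k'\to k\to0\to k'$ for $1\le k\le n$, and $1\to k$ for $k\ge2$. All modules are small and have direct feedthrough. The disturbance $v_0$ is correlated with each of $v_1,\dots,v_n$, and these $n+1$ signals are uncorrelated with the $v_{k'}$. The target is $G_{01}$.

Here (H2) fails. Even if delays are inserted, (H1) forces $1,\dots,n$ into $\mathcal Y\cap\mathcal D$, so [1] needs $n$ excitation signals. We will see that none is needed if the network is non-degenerate. □

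## IV. Concepts and notation

The *correlation graph* joins $k,l\in\mathcal M$ when $(\Phi_{\breve v})_{kl}\not\equiv0$. Its connected components are called *components*, and $\mathcal C$ is the one containing $j$. The *scope* of a component $K$ is the set of entries of $s$ that occur in the rows $K$ of (2). For an entry $l$ of $s$, let $\mathcal K_l$ be the union of the components whose scope contains $l$.

Let $\mathcal I\ni j$ be the smallest subset of $\mathcal M$ such that both $\Phi_{\breve v}$ and $A_w^\infty$ are block diagonal with respect to $\mathcal I$ and its complement.

**Definition 1.** A *twin* is a component other than $\mathcal C$ that lies in $\mathcal I$ and has the same scope as $\mathcal C$. The union of $\mathcal C$ and all twins is denoted by $\bar{\mathcal C}$.

Factor $\Phi_{\breve v}=\tilde H\tilde H^*$, with $\tilde H$ stable and stably invertible, and $\tilde H^\infty$ lower triangular with positive diagonal. This factor is unique, so it is block diagonal over the components. The signal $\xi=\tilde H^{-1}\breve v$ is white with identity covariance. Put
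$$\Sigma=T^\infty\tilde H^\infty(T^\infty\tilde H^\infty)^\top .$$

**Definition 2.** The network is *non-degenerate* if

(i) for every $l$, the functions $(\tilde H^{-1}A)_{kl}$, $k\in\mathcal K_l$, are linearly independent over $\mathbb R$, and

(ii) the nonzero entries of $\Sigma_{\mathcal{II}}$ form a connected graph on $\mathcal I$.

The *delay-free loop gain* at $k\in\mathcal M$ is
$$\mu_k=\sum_{l\in\mathcal M\setminus\{k\}}\frac{|T^\infty_{kl}A^\infty_{lk}|}{|T^\infty_{kk}A^\infty_{kk}|}.$$
For a two-node loop it equals $|G_{12}^\infty G_{21}^\infty|$. A nonzero term requires delay-free paths from $k$ to $l$ and back. Hence $\mu_k=0$ if every loop through $w_k$ has a delay.

**Condition 2** (loop gain). $\mu_j<1$.

Finally, let
$$X=\begin{bmatrix}T_{\cdot,\mathcal M\setminus\bar{\mathcal C}}&-TA_r\\0&I\end{bmatrix} \tag{4}$$
be the transfer matrix from $(\breve v_{\mathcal M\setminus\bar{\mathcal C}},r)$ to $s$. A single subscript on $X$ or $A$ selects rows.

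**Condition 3** (excitation). $\operatorname{rank}X_{\mathcal P}=\operatorname{rank}X_{\mathcal P\setminus\{i\}}+1$ over the rational functions.

We have $A_{\bar{\mathcal C}}X=0$, and $X$ has full column rank. By counting dimensions, the rows of $A_{\bar{\mathcal C}}$ span the left kernel of $X$. So Condition 3 is equivalent to:
$$\text{every rational combination }\delta\text{ of the rows of }A_{\bar{\mathcal C}}\text{ that vanishes outside }\mathcal P\text{ has }\delta_i=0. \tag{5}$$

## V. Main results: line of reasoning

1. A high-order ARX model recovers the whitening filter $\tilde H^{-1}A$ up to an unknown orthogonal matrix.
2. In a non-degenerate network, the impulse response of column $l$ of this filter spans exactly the innovation directions of $\mathcal K_l$. A relative gain tells whether $j\in\mathcal K_l$. Combining these tests isolates the innovations of $\bar{\mathcal C}$.
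3. The other innovations are uncorrelated with $\breve v_j$ and can be used like $r$. They determine $G_{ji}$ under Condition 3. If that condition fails, a change of $G_{ji}$ can be hidden in $v_j$.
4. The same quantities select a predictor model and correct its criterion for algebraic loops.

## VI. Main results: derivations

We write $\hat Y\simeq Y$ if, with probability one, $\|\hat Y-Y\|=O(N^{-\alpha})$ for every $\alpha<1/2$. All thresholds are $\tau_N=N^{-1/4}$.

### A. The whitening filter (Step 1)

Let $\Psi(q)s(t)$ be the error of the best linear prediction of $w_{\mathcal M}(t)$ from its own past and from the present and past of $r$. Let $\hat\Psi$ be the least squares estimate of $\Psi$ with $n=\lceil\log^2N\rceil$ lags, and $\hat\Sigma$ the sample covariance of the residuals. Put $W=[W_w\ W_r]=\Sigma^{-1/2}\Psi$ and $\hat W=\hat\Sigma^{-1/2}\hat\Psi$.

**Proposition 1.** The prediction error has covariance $\Sigma$, and
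$$W=U\tilde H^{-1}A,\qquad U=\Sigma^{-1/2}T^\infty\tilde H^\infty\ \text{orthogonal}. \tag{6}$$
Moreover $\hat W\simeq W$ and $\hat\Sigma\simeq\Sigma$.

*Proof:* See Appendix A.

### B. Recovering the noise structure (Step 2)

Non-degeneracy puts no restriction on the modules or on the cross-spectra of the disturbances.

**Theorem 1** (genericity). Fix $G,R$ satisfying Assumption 1a, and any disturbance with a bounded rational spectrum, possibly singular. Add at each node $k\in\mathcal M$ an independent disturbance with spectrum
$$\phi_k=\lambda_kh_kh_k^*,\qquad h_k=\frac{1-c_kz^{-1}}{1-p_kz^{-1}},\qquad \lambda_k>0,\quad |c_k|,|p_k|<1. \tag{7}$$
The resulting network is non-degenerate for all $(\lambda,c,p)$ outside a closed set of Lebesgue measure zero.

*Proof:* See Appendix B.

Let $V_l$ be the span of the impulse response coefficients of column $l$ of $W$, and $\Pi_l$ the orthogonal projector onto $V_l$. Let $\mathcal J$ be the connected component of $j$ in the graph of nonzero entries of $\Sigma$. Define
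$$\gamma_k(Q)=[\Sigma^{1/2}Q\Sigma^{-1/2}]_{kk},\qquad
\Pi=E_{\mathcal J}\prod_l\Pi_l',\qquad
\Pi_l'=\begin{cases}\Pi_l&\text{if }\gamma_j(\Pi_l)>1/2,\\ I-\Pi_l&\text{otherwise.}\end{cases} \tag{8}$$
The estimates $\hat\gamma_k$ and $\hat\Pi$ are obtained from $\hat W$ and $\hat\Sigma$ by the same formulas. For $\hat\Pi_l$, arrange the coefficients of column $l$ of $\hat W$ in a matrix and keep the left singular vectors with singular values above $\tau_N$. For $\hat{\mathcal J}$, keep the entries of $\hat\Sigma$ with modulus above $\tau_N$.

**Proposition 2.** In a non-degenerate network satisfying Condition 2, $\Pi=UE_{\bar{\mathcal C}}U^\top$ and $\hat\Pi\simeq\Pi$.

*Proof:* See Appendix C.

### C. Consistency result (Step 3)

For $|z|=1$ define
$$\hat X=\begin{bmatrix}\hat W_w^{-1}(I-\hat\Pi)&-\hat W_w^{-1}\hat W_r\\0&I\end{bmatrix},\qquad
\hat G_{ji}(z)=a(z)\hat X(z)\hat X_{\mathcal P}(z)^\dagger\,\mathbf 1_i. \tag{9}$$
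Here $\dagger$ is the pseudo-inverse taken after discarding singular values up to $\tau_N$.

**Theorem 2** (main result). Fix $\mathcal M$, $\mathcal P$ and $a$. Let $\mathfrak N$ be the class of non-degenerate networks that are compatible with these data and satisfy Assumption 1 and Conditions 1 and 2. For every network in $\mathfrak N$ the following hold.

a) If Condition 3 holds, then $\hat G_{ji}(z)\simeq G_{ji}(z)$ for all but finitely many $z$ on the unit circle.

b) If Condition 3 fails, then $\mathfrak N$ contains an arbitrarily close network that generates the same signals $w,r$ and has a different $G_{ji}$. No estimator is consistent for both.

c) For all but finitely many $z$ on the unit circle, with probability one and for all large $N$, the test $\|\hat X_{\mathcal P}\hat X_{\mathcal P}^\dagger\mathbf 1_i-\mathbf 1_i\|\le\tau_N$ is passed if and only if Condition 3 holds.

*Proof:* See Appendix D.

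The data therefore also reveal whether there is enough excitation. If there are no twins, the two networks in b) have the same components and the same feedthrough terms, so knowing these would not help.

Let $\mathcal X$ consist of the $r$-signals and the nodes in $\mathcal M\setminus\bar{\mathcal C}$. Let $b_{\mathcal X\to\mathcal P}$ be the maximum number of vertex-disjoint paths from $\mathcal X$ to $\mathcal P$ in (1), where paths of length zero are allowed.

**Proposition 3.** Multiply each nonzero entry of $G,R,H$ by its own real gain. For almost all gains that satisfy Assumption 1, the set $\bar{\mathcal C}$ is determined by the graph and the location of the delays, and Condition 3 is equivalent to
$$b_{\mathcal X\to\mathcal P}=b_{\mathcal X\to\mathcal P\setminus\{i\}}+1. \tag{10}$$

*Proof:* See Appendix E.

Conditions of the form (10) are known from identifiability analysis with a given noise structure [7]. What is new is the set $\mathcal X$ of sources that remain usable without that structure.

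**Example 1 (continued).** Here $\mathcal C=\{0,\dots,n\}$. No other component has node 1 in its scope, so there are no twins. A combination of the rows of $A_{\mathcal C}$ that vanishes in the columns $0,1',\dots,n'$ is zero. Thus (5) holds with $\mathcal P=\{1,\dots,n\}$. Condition 2 holds because the modules are small. If the network is non-degenerate, (9) is consistent. □

### D. The direct method (Step 4)

Select outputs and inputs from the data by
$$\mathcal Y=\{k:\hat\gamma_k(\hat\Pi)>1/2\},\qquad \mathcal D=\mathcal P\cup\{l:\hat\gamma_j(\hat\Pi_l)>1/2\}.$$
For each possible selection, fix a rational model set
$$\varepsilon(t,\theta)=\bar H(q,\theta)^{-1}\bar A(q,\theta)s(t),\qquad \bar A(\theta)s=w_{\mathcal Y}-\bar G(\theta)s_{\mathcal D},$$
with $\theta$ in a compact set. Here $\bar H$ is monic, $\bar G$ is proper with no node feeding itself, and row $j$ of $\bar As$ has the form $as-g(\theta)s_{\mathcal P}$. We require that $\bar A_w^\infty(\theta)$ has full row rank, and that $\bar H^{-1}\bar A$ and $g_i$ are stable and continuous in $\theta$.

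The model set *contains the system* if, for some $\theta_0$, the filter $\bar H^{-1}\bar A$ equals a constant invertible matrix times the rows $\bar{\mathcal C}$ of $\tilde H^{-1}A$.

With $\hat\Omega=\hat\Sigma^{1/2}\hat\Pi\hat\Sigma^{1/2}$ and zero initial conditions, define
$$\hat\theta_N\in\arg\max_\theta\ \frac{\det\big(\bar A_w^\infty(\theta)\,\hat\Omega\,\bar A_w^\infty(\theta)^\top\big)}{\det\big(\frac1N\sum_{t=1}^N\varepsilon(t,\theta)\varepsilon(t,\theta)^\top\big)}. \tag{11}$$
The numerator is a local version of the Jacobian in the likelihood of simultaneous equations [20].

**Theorem 3.** Consider a network in $\mathfrak N$ that satisfies Condition 3 and has $\mu_k<1$ for all $k\in\mathcal M$. With probability one:

a) For all large $N$, $\mathcal Y=\bar{\mathcal C}$, and $\mathcal D$ is the union of $\mathcal P$ and the scope of $\mathcal C$.

b) If the model set for this selection contains the system, then $g_i(\hat\theta_N)\to G_{ji}$.

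c) Suppose in addition that no model, substituted for the rows $\mathcal Y$ of (2), gives a delay-free loop through a node of $\mathcal Y$. Then b) remains true with the numerator of (11) omitted. For Gaussian noise with freely parametrized innovation covariance, and zero initial conditions, the resulting estimate is for all large $N$ a maximum likelihood estimate in the model set for the selection in a).

*Proof:* See Appendix F.

The criterion in c) is that of [1, Theorem 3]. It therefore yields, from some $N$ on, the estimate of a user who was told the selection in advance. The other entries of the predictor model need not be identifiable.

## VII. Signal selection

Twins are absent in several common situations.

**Proposition 4.** There are no twins if $G$ is strictly proper, or if the network has no loops, or if some $r$-signal enters at $w_j$ and nowhere else.

*Proof:* See Appendix G.

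The algorithms in [1] also use the correlation structure to decide which nodes to measure. This can be avoided. Given a set of accessible nodes, let $\mathcal M^*$ consist of $j$ and all accessible nodes with a path to $w_j$.

**Proposition 5.** Suppose that (H1)–(H3) hold for some selection of accessible nodes. Measure $\mathcal M^*$, suppose that Assumption 1 holds for it, and take $\mathcal P$ minimal. Then Conditions 1 and 2 hold. Condition 3 holds if there are no twins. It always holds after one new excitation signal is added at $w_j$ through a known link.

*Proof:* See Appendix G.

Thus, for non-degenerate networks under Assumption 1, knowledge of the correlation structure in the theorem of [1] can be replaced by at most one excitation signal. In the situations of Proposition 4 no extra signal is needed.

## VIII. Discussion

Some hypothesis such as non-degeneracy is unavoidable. If $r$ is absent, replacing $G_{ji}$ by $G_{ji}-\epsilon q^{-1}$ and $v_j$ by $v_j+\epsilon q^{-1}w_i$ changes no signal. The next examples show that the constant in Condition 2 is sharp and that twins are a real obstruction.

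**Example 2.** Let $w_3=v_3$, and let $v_1,v_2,v_3$ be independent with generic spectra (7). The networks
$$\begin{aligned}w_1&=-w_2+w_3+v_1,\\ w_2&=w_1+v_2\end{aligned}
\qquad\text{and}\qquad
\begin{aligned}w_1&=w_2-v_2,\\ w_2&=-w_1+w_3+v_1\end{aligned}$$
generate the same signals, with $G_{21}=1$ and $G_{21}=-1$. For $j=2$ and $\mathcal P=\{1,3\}$, both are non-degenerate and satisfy Conditions 1 and 3. Both have $\mu_2=1$. □

**Example 3.** Consider a two-node loop with a strictly proper plant, a controller with feedthrough, uncorrelated disturbances with generic spectra (7), and no $r$. The classical direct method is consistent here. But the controller node is a twin, so Condition 3 fails. By Theorem 2b, the same data arise from a non-degenerate network with another plant. □

The results have the following limits. Necessity in Theorem 2 refers to the class $\mathfrak N$ and the given $\mathcal M,\mathcal P$. Further knowledge, such as module orders or the zero pattern inside a component, may allow more. Convergence is proved for each network separately, not uniformly near degenerate ones. Assumption 1a requires stable modules and a stable unmeasured part, which [1] does not state. We do not compare the variances of different selections.

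## IX. Conclusions

For stable, non-degenerate networks satisfying Assumption 1 and the parallel path and loop condition, a module can be identified without knowing the disturbance correlation structure. Algebraic loops through its output are allowed if their gain is below one. In this class one rank condition decides whether consistent estimation from the given signals is possible, and the condition can itself be tested on the data.

## Appendix A: Proof of Proposition 1

By (2), $w_{\mathcal M}=T(\tilde H\xi-A_rr)$. Hence $\Phi_s$ is bounded and positive definite on the unit circle. The filter $T^\infty\tilde H^\infty\tilde H^{-1}A$ is stable and its $w$-part is monic. Its output $T^\infty\tilde H^\infty\xi(t)$ is uncorrelated with $r$ and with the past of $w_{\mathcal M}$. So this filter is $\Psi$, which proves (6) and the claim on the covariance.

The convergence of high-order ARX models is classical [18]. We include a short proof of the form needed here. Fix $\alpha<1/2$.

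Consider the centered product of two delayed entries of $s$. By Bartlett's formula its autocovariances are absolutely summable, uniformly in the two delays. Its sum over $\ell$ consecutive instants therefore has variance at most $c\ell$.

Every initial sum of length at most $2^p$ splits into at most $p+1$ dyadic blocks. By Cauchy–Schwarz, the largest such sum has second moment at most $c(p+1)^22^p$. It exceeds $2^{p(1-\alpha)}$ in modulus with probability at most $c(p+1)^22^{-p(1-2\alpha)}$. For $N\le2^p$ only $O(p^4)$ pairs of delays occur. By the Borel–Cantelli lemma, all sample covariances used have error $O(N^{-\alpha})$ almost surely, uniformly in the delays.

The sample covariance matrix of $(s(t),\dots,s(t-n))$ thus has error $O(nN^{-\alpha})$ in operator norm. The eigenvalues of its expectation are bounded above and away from zero, uniformly in $n$. So the least squares coefficients and the residual covariance are within $O(nN^{-\alpha})$ of those of the best predictor with $n$ lags.

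Since the impulse response of $\Psi$ decays exponentially, that predictor is within $O(\rho^n)$ of $(\Psi,\Sigma)$ for some $\rho<1$. Passing to the $\ell_1$ norm costs a factor $O(\sqrt n)$. As $n=\lceil\log^2N\rceil$ and $\alpha$ was arbitrary, the claims follow. □

## Appendix B: Proof of Theorem 1

Now $\Phi_{\breve v}=\Phi_0+\operatorname{diag}(\phi_k)$ with $\Phi_0\ge0$ fixed. The sets $\mathcal K_l$ and $\mathcal I$ do not depend on $(\lambda,c,p)$.

*Reduction to one parameter value.* Consider the map $L\mapsto LL^*$, from real causal $\ell_1$ filters with lower triangular $L^\infty$ to real two-sided $\ell_1$ filters $\Phi$ with $\Phi=\Phi^*$. At a stably invertible $L$, its derivative sends $LY$ to $L(Y+Y^*)L^*$, and is therefore a bijection. By the analytic inverse function theorem, the normalized spectral factor and its inverse are real-analytic functions of the spectrum.

Hence $\Sigma$ and all impulse response coefficients of $\tilde H^{-1}A$ are real-analytic on the connected parameter set (7). Property (i) fails for a given $l$ exactly when all maximal minors of a matrix of such coefficients vanish. Property (ii) fails exactly when $\Sigma_{J,\mathcal M\setminus J}=0$ for some $J$ with $j\in J\subsetneq\mathcal I$.

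The zero set of a nonzero analytic function is closed and has measure zero. So it suffices to exclude each of these finitely many events at one parameter value.

*Property (i).* Fix $l$ and restrict all matrices to the block $\mathcal K_l$. Let $y$ be column $l$ of $A$ on this block. Every component in the block contains a node where $y$ is not identically zero.

We first find $d_k>0$ such that, for $\Phi_d=\Phi_0+\operatorname{diag}(d_k)$, no entry of $\Phi_d^{-1}y$ vanishes identically. Evaluate at a point of the unit circle where no nonzero entry of $\Phi_0$ or $y$ vanishes. With $D=\operatorname{diag}(1/d_k)$ small,
$$\Phi_d^{-1}y=\sum_{m\ge0}(-D\Phi_0)^mDy .$$
Given $k$, take a shortest path $k=k_0,\dots,k_m$ in the correlation graph to the support of $y$. It has no chords, so it is the only walk from $k$ that visits exactly these nodes, once each. In entry $k$ of the series, the coefficient of $(d_{k_0}\cdots d_{k_m})^{-1}$ is therefore
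$$\pm(\Phi_0)_{k_0k_1}\cdots(\Phi_0)_{k_{m-1}k_m}\,y_{k_m}\neq0 .$$
So almost every large $d$ works for all $k$. Fix one, and let $L_0$ be the spectral factor of $\Phi_d$.

Next choose distinct $p_k\in(0,1)$, none a pole of $\Phi_d$, $\Phi_d^{-1}$ or $y$, such that the vectors
$$x_k=L_0^{-1}(p_k)\mathbf 1_k\cdot(\Phi_d^{-1}y)_k(p_k)$$
are linearly independent. Almost every choice works. Indeed, the scalar factors are nonzero rational functions. The determinant of the vectors $L_0^{-1}(p_k)\mathbf 1_k$ is rational in $(p_k)$, and reduces to $\det L_0^{-1}(p)\not\equiv0$ when all $p_k$ equal $p$.

Put $f_k=1/((1-p_kz^{-1})(1-p_kz))$ and $\phi_k=d_k+\sigma f_k$ with $\sigma>0$. Factoring the first-order numerator shows that $\phi_k$ has the form (7). Let $L_\sigma$ be the spectral factor of $\Phi^{(\sigma)}=\Phi_d+\sigma\operatorname{diag}(f_k)$. Then $L_\sigma^{-1}=L_\sigma^*(\Phi^{(\sigma)})^{-1}$. The function $L_\sigma^*$ is analytic in the unit disc and tends uniformly to $L_0^*$ there as $\sigma\to0$.

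On a fixed small circle around $p_k$,
$$L_\sigma^{-1}y=L_\sigma^*\Phi_d^{-1}y-\sigma L_\sigma^*\Phi_d^{-1}\operatorname{diag}(f)\,\Phi_d^{-1}y+O(\sigma^2).$$
The first term is analytic inside the circle. In the second, only $f_k$ has a pole there, with residue $p_k/(1-p_k^2)$. Hence
$$\frac1{2\pi\sqrt{-1}\,\sigma}\oint L_\sigma^{-1}y\,dz\ \longrightarrow\ -\frac{p_k}{1-p_k^2}\,x_k\qquad(\sigma\to0).$$
For small $\sigma$ these integrals, one for each $k\in\mathcal K_l$, form a basis. A constant vector $u$ with $u^\top L_\sigma^{-1}y\equiv0$ annihilates all of them, so $u=0$. This is (i).

*Property (ii).* Suppose that $\Sigma$ is block diagonal with respect to $J$ for all parameter values, where $j\in J\subsetneq\mathcal I$. By rescaling $\lambda$, the same holds for the spectra $\operatorname{diag}(\phi_k)+\epsilon\Phi_0$ with $\epsilon>0$, and by continuity for $\epsilon=0$.

At $\epsilon=0$ we have $(\Sigma^{-1})_{kl}=\sum_mA^\infty_{mk}A^\infty_{ml}/\lambda_m$. For $k\in J$ and $l\notin J$ this vanishes for all $\lambda$. The terms $m=k$ and $m=l$ give $A^\infty_{kl}=A^\infty_{lk}=0$. So $A_w^\infty$ is block diagonal, and so is $\Lambda=A_w^\infty\Sigma(A_w^\infty)^\top=\tilde H^\infty(\tilde H^\infty)^\top$ for every $\epsilon\ge0$.

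Write the spectrum as $M\Lambda M^*$ with $M$ monic, and differentiate at $\epsilon=0$, where $M=\operatorname{diag}(h_k)$. This gives
$$M^{-1}\Phi_0(M^*)^{-1}=Y\Lambda+\dot\Lambda+\Lambda Y^*,$$
with $Y=M^{-1}\dot M$ strictly causal. For $k\in J$ and $l\notin J$, the constant Fourier coefficient of $(\Phi_0)_{kl}/(h_kh_l^*)$ is thus $\dot\Lambda_{kl}=0$.

Write $(\Phi_0)_{kl}=\sum_t\varphi_tz^t$. Taking $h_k=1-cz^{-1}$ and $h_l=1$ gives $\sum_{t\ge0}c^t\varphi_t=0$ for all $|c|<1$. Exchanging the two choices gives $\sum_{t\ge0}c^t\varphi_{-t}=0$. Hence $(\Phi_0)_{kl}\equiv0$. Both $\Phi_{\breve v}$ and $A_w^\infty$ are then block diagonal with respect to $J$, which contradicts the minimality of $\mathcal I$. □

## Appendix C: Proof of Proposition 2

We use two lemmas.

**Lemma 1.** In every network, $V_l\subseteq U\,\mathbb R^{\mathcal K_l}$ for all $l$, and $\mathcal J\subseteq\mathcal I$. The network is non-degenerate if and only if all these inclusions are equalities.

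*Proof:* As $\tilde H$ is block diagonal, column $l$ of $\tilde H^{-1}A$ vanishes outside $\mathcal K_l$. Its coefficients span $\mathbb R^{\mathcal K_l}$ exactly when no nonzero vector of that space annihilates them all, which is (i). Now apply (6). The matrices $T^\infty$, $\tilde H^\infty$ and $\Sigma$ are block diagonal with respect to $\mathcal I$. So $\mathcal J\subseteq\mathcal I$, and equality is (ii). □

**Lemma 2.** Let $K$ be a union of components and let $\mu_k<1$. Then $\gamma_k(UE_KU^\top)$ is greater than $1/2$ if $k\in K$, and less than $1/2$ otherwise.

*Proof:* We have $\Sigma^{1/2}U=T^\infty\tilde H^\infty$, and $\tilde H^\infty$ commutes with $E_K$. Therefore
$$\gamma_k(UE_KU^\top)=[T^\infty E_KA_w^\infty]_{kk}=\sum_{l\in K}\nu_l,\qquad \nu_l=T^\infty_{kl}A^\infty_{lk}.$$
The $\nu_l$, $l\in\mathcal M$, sum to one, and $|\nu_k|>\sum_{l\ne k}|\nu_l|$. So $\nu_k>0$, and the sum over any set containing $k$ exceeds the sum over its complement. □

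By Lemma 1, $\Pi_l=UE_{\mathcal K_l}U^\top$ and $\mathcal J=\mathcal I$. Since $U$ is block diagonal with respect to $\mathcal I$, also $E_{\mathcal J}=UE_{\mathcal I}U^\top$. By Lemma 2, $\Pi_l'$ retains the components that lie on the same side of $\mathcal K_l$ as $\mathcal C$. The product (8) thus retains exactly the components in $\mathcal I$ that have the scope of $\mathcal C$. This gives $\Pi=UE_{\bar{\mathcal C}}U^\top$.

By Proposition 1, the errors in $\hat W$ and $\hat\Sigma$ are $o(\tau_N)$, while $\tau_N\to0$. For large $N$, therefore, $\hat{\mathcal J}=\mathcal J$, and by Weyl's inequality exactly $\dim V_l$ singular values are kept. Wedin's perturbation bound [21] gives $\hat\Pi_l\simeq\Pi_l$. The inequalities of Lemma 2 are strict, so all comparisons with $1/2$ are eventually correct. Hence $\hat\Pi\simeq\Pi$. □

## Appendix D: Proof of Theorem 2

*Parts a) and c).* Let $\tilde X$ be the matrix in (9) with the hats removed. By Propositions 1 and 2, $\hat X(z)\simeq\tilde X(z)$ on the unit circle. Furthermore
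$$W_w^{-1}(I-\Pi)=T(I-E_{\bar{\mathcal C}})\tilde HU^\top,\qquad W_w^{-1}W_r=TA_r .$$
So $\tilde X(z)$ and $X(z)$ have the same column space. Since $A_jX=0$, equation (3) gives $a\tilde X=g\tilde X_{\mathcal P}$.

Fix $z$. After truncation, $\hat X_{\mathcal P}(z)$ eventually has the rank of $\tilde X_{\mathcal P}(z)$. The pseudo-inverse is locally Lipschitz on matrices of fixed rank [21]. With $Q(z)$ the orthogonal projector onto the column space of $X_{\mathcal P}(z)$, we obtain
$$\hat X_{\mathcal P}\hat X_{\mathcal P}^\dagger\simeq Q,\qquad \hat G_{ji}\simeq gQ\mathbf 1_i .$$
Now $Q(z)\mathbf 1_i=\mathbf 1_i$ exactly when row $i$ of $X_{\mathcal P}(z)$ is not in the span of its other rows. For all but finitely many $z$ this is equivalent to Condition 3. Both claims follow.

*Part b).* By (5) there is a rational row $b$, vanishing outside $\bar{\mathcal C}$, such that $\delta=bA$ vanishes outside $\mathcal P$ and $\delta_i\not\equiv0$. After multiplication by a scalar rational function, $b$ is a polynomial in $z^{-1}$ without constant term. Then $\delta$ is stable and strictly proper.

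Define a second network as follows. For each $k\in\mathcal P$, subtract $\epsilon\delta_k$ from the link from $s_k$ to $w_j$. Replace $v_j$ by $v_j+\epsilon bFv$. Because $\delta s=b\breve v=bFv$, the original signals $w,r$ satisfy the new equations. The target module has become $G_{ji}-\epsilon\delta_i$.

We show that this network is in $\mathfrak N$ for small $\epsilon\ne0$. Stability and positivity of the noise spectrum persist under small perturbations. The matrices $F$, $G_{\mathcal{ZZ}}$ and $G^\infty$ are unchanged, so Assumption 1 and Condition 2 hold. All new links start in $\mathcal P$ and end in $w_j$. So Condition 1 holds, and $\mathcal P$ and $a$ remain valid.

It remains to check non-degeneracy. Mark the quantities of the new network with a prime. In (2) only row $j$ changes, to $A_j+\epsilon bA$, with disturbance $\breve v_j+\epsilon b\breve v$. The disturbances of $\bar{\mathcal C}$ are still uncorrelated with the others, and the rows $\bar{\mathcal C}$ still vanish outside the scope of $\mathcal C$. The components outside $\bar{\mathcal C}$ and their scopes are unchanged.

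For $l$ in the scope of $\mathcal C$ we have $\bar{\mathcal C}\subseteq\mathcal K_l$. Hence $\mathcal K_l'\subseteq\mathcal K_l$ for all $l$. Since $\bar{\mathcal C}\subseteq\mathcal I$, also $\mathcal I'\subseteq\mathcal I$. But $V_l$ and $\mathcal J$ depend only on the process $s$, which is unchanged. Lemma 1 gives
$$|\mathcal K_l|=\dim V_l\le|\mathcal K_l'|\le|\mathcal K_l|,\qquad \mathcal I=\mathcal J\subseteq\mathcal I'\subseteq\mathcal I .$$
Equality holds throughout, so the new network is non-degenerate.

Finally, nonzero cross-spectra stay nonzero for small $\epsilon$. If $\bar{\mathcal C}=\mathcal C$, the components are therefore unchanged, as claimed after the theorem. □

## Appendix E: Proof of Proposition 3

For $k\neq l$, the entry $A_{kl}$ is rational in the gains and is zero if there is no unmeasured path from $l$ to $k$. If there is such a path, setting all gains off the path to zero leaves a nonzero product. So $A_{kl}$ is generically nonzero exactly when such a path exists. The same argument applies to $A^\infty_{kl}$ with delay-free paths, and to the entries of $FH$.

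In $\Phi_{\breve v}=(FH)(FH)^*$, setting all columns of $H$ but one to zero shows that an off-diagonal entry is generically nonzero exactly when its two nodes are confounded. These zero patterns determine $\bar{\mathcal C}$.

We use the following known fact [19]. If the nonzero entries of a matrix $M$ are free, the generic rank of the submatrix of $(I-M)^{-1}$ with rows $\mathcal P$ and columns $\mathcal X$ equals $b_{\mathcal X\to\mathcal P}$, and the rank is never larger.

The matrix $X_{\mathcal P}$ is such a submatrix for $M=\left[\begin{smallmatrix}G&R\\0&0\end{smallmatrix}\right]$. At a real $z>1$ where no nonzero entry vanishes, the gains make the entries of $M(z)$ free. So generically $\operatorname{rank}X_{\mathcal P}=b_{\mathcal X\to\mathcal P}$, and likewise for $\mathcal P\setminus\{i\}$. □

## Appendix F: Proof of Theorem 3

Part a) follows from Lemma 2 and the proof of Proposition 2. From now on let $\mathcal Y=\bar{\mathcal C}$.

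*Part b).* The sample covariance of $\varepsilon$ converges almost surely to its stationary covariance $\Gamma(\theta)$, uniformly in $\theta$. For a finite impulse response filter this is the ergodic theorem. Young's inequality extends it to any $\ell_1$-compact family of filters.

Let $J$ consist of the columns $\mathcal Y$ of $T^\infty\tilde H^\infty$, and put $B(\theta)=\bar A_w^\infty(\theta)J$. By Proposition 2, $\hat\Omega\to JJ^\top$. The component of $\varepsilon(t)$ along $\xi(t)$ shows that $\Gamma\ge\bar A_w^\infty\Sigma(\bar A_w^\infty)^\top>0$. So the criterion converges uniformly to the continuous function $\det(BB^\top)/\det\Gamma$.

With $x=(\breve v_{\mathcal M\setminus\mathcal Y},r)$, the stationary prediction error is
$$\varepsilon(t,\theta)=B(\theta)\xi_{\mathcal Y}(t)+\{\text{terms in past }\xi_{\mathcal Y}\}+\bar H(\theta)^{-1}\bar A(\theta)X\,x(t).$$
The three parts are mutually uncorrelated, so $\Gamma\ge BB^\top$. The limit criterion is therefore at most one, with equality only if the last two parts vanish. It equals one at $\theta_0$.

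Since $\Phi_x>0$, every limit point $\theta$ of $\hat\theta_N$ satisfies $\bar A(\theta)X=0$. Row $j$ of this identity and $A_jX=0$ give $(g(\theta)-g)X_{\mathcal P}=0$. By Condition 3, $g_i(\theta)=G_{ji}$. Compactness and continuity give the claim.

*Part c).* Let $\tilde A(\theta)$ be $A_w^\infty$ with its rows $\mathcal Y$ replaced by $\bar A_w^\infty(\theta)$. These rows have unit diagonal entries. In the expansion of $\det\tilde A(\theta)$, a nonzero term whose permutation moves a node of $\mathcal Y$ would give a delay-free loop. So this determinant does not depend on $\theta$.

The product $\tilde A(\theta)T^\infty\tilde H^\infty$ is block triangular. Its diagonal blocks are $B(\theta)$ and a fixed invertible matrix. Hence $\det B(\theta)$ is constant, and it is nonzero because the limit criterion is one at $\theta_0$. The proof of b) thus applies without the numerator.

In the Gaussian likelihood of $w_{\mathcal M}$ given $r$, the Jacobian $|\det\tilde A(\theta)|^N$ is constant. The rows outside $\mathcal Y$ have innovations independent of $\xi_{\mathcal Y}$ and contribute a factor free of $\theta$. Maximizing the remaining factor over the innovation covariance leaves the minimization of the denominator of (11). □

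## Appendix G: Proofs of Propositions 4 and 5

*Proposition 4.* If $G$ is strictly proper, then $A_w^\infty=I$ and $\mathcal I=\mathcal C$.

Every component lies in its own scope. So if $K$ is a twin, every node of $K$ has a path to $\mathcal C$ and every node of $\mathcal C$ has a path to $K$. Following such paths produces a loop.

An $r$-signal that enters only at $w_j$ is in the scope of $\mathcal C$ and of no other component. □

*Proposition 5.* By (H2), $\mu_j=0$ for every measured set.

For a measured set $\mathcal M$, let $\mathcal E\supseteq\mathcal C$ consist of $j$ and the nodes joined to it by a chain of confounded pairs. Call $\mathcal M$ *good* if it satisfies Condition 1, and if (5) holds for the minimal $\mathcal P$ with $\mathcal E$ in place of $\bar{\mathcal C}$.

A good set without twins satisfies Condition 3. A new excitation signal at $w_j$ with a known link adds to $A$ a column outside $\mathcal P$. This preserves goodness and, by Proposition 4, removes all twins. So it suffices to show that $\mathcal M^*$ is good.

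*Step 1: the set $\mathcal Y\cup\mathcal D$ is good.* By (H1), $\mathcal E\subseteq\mathcal Y\cup\mathcal B$, and the columns $i$ and $j$ of $A_{\mathcal B}$ vanish. By the construction in [1, Appendices A and B], there are rational matrices $\check H$ and $K$ with
$$\breve v_{\mathcal Y}=\check H\breve v_{\mathcal B}+K\zeta .$$
Let $\delta=b_{\mathcal Y}A_{\mathcal Y}+b_{\mathcal B}A_{\mathcal B}$ vanish outside $\mathcal P$, and put $c=b_{\mathcal B}+b_{\mathcal Y}\check H$. After clearing denominators,
$$(\delta-cA_{\mathcal B})s=b_{\mathcal Y}K\zeta .$$
The left side involves only $w_{\mathcal D}$ and the $r$-signals covered by (H3). That hypothesis forces $\delta=cA_{\mathcal B}$, so $\delta_i=0$.

*Step 2: nodes without a path to $w_j$ may be dropped.* They lie on no path to a remaining node. Dropping them leaves unchanged the remaining rows of $A$, the confounding among the remaining nodes, the set $\mathcal P$ and Condition 1. The set $\mathcal E$ can only shrink.

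*Step 3: a node $h$ with a path to $w_j$ may be added.* Mark the quantities of $\mathcal M\cup\{h\}$ with a prime. Condition 1 persists, and $\mathcal P'\subseteq\mathcal P\cup\{h\}$.

Let $k_h$ be the first node of $\mathcal M$ on a path from $h$ to $j$. Replacing $h$ by $k_h$ turns a chain of confounded pairs for $\mathcal M\cup\{h\}$ into one for $\mathcal M$. Hence $\mathcal E'\subseteq\mathcal E\cup\{h\}$.

Extend the rows of $A$ by a zero in column $h$. Then $A_k=A_k'-(A'_{kh}/A'_{hh})A_h'$ for $k\in\mathcal M$. So any combination of the rows of $A'_{\mathcal E'}$ has the form $\delta'=\delta+cA_h'$, with $\delta$ a combination of the rows of $A_{\mathcal E}$ and $c$ a rational function.

Suppose that $\delta'$ vanishes outside $\mathcal P'$. If $h\notin\mathcal P'$, then $c=0$. If $h\in\mathcal P'$, every signal other than $w_h$ that occurs in $A_h'$ reaches $w_j$ through $h$ without passing a node of $\mathcal M$. Such a signal belongs to $\mathcal P$, and by Condition 1 for $\mathcal M$ it is neither $w_i$ nor $w_j$. In both cases $\delta$ vanishes outside $\mathcal P$, and $\delta_i'=\delta_i=0$.

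Step 2, followed by repeated use of Step 3, leads from $\mathcal Y\cup\mathcal D$ to $\mathcal M^*$. □
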